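\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\KSD}{\mathsf{KSD}}
\newcommand{\W}{\mathsf{W}_1}
\newcommand{\Un}{\mathsf{U}}
\newcommand{\Bat}{\mathsf{B}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Sharpness of the Linear Time Horizon for Finite-Particle\\ Stein Variational Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The joint relative entropy method of \citet{BBG} controls $N$-particle Stein Variational Gradient Descent (SVGD) after averaging over the time interval $[0,N]$. We determine how far this interval can be extended. We work in continuous time, with any smooth positive target density $\pi$ on the real line. We consider kernels that have two bounded derivatives, satisfy the hypotheses of that method, and whose Kernelized Stein Discrepancy ($\KSD$) detects non-convergence of tight sequences. Start from i.i.d.\ samples of $\pi$ itself. Then the particle law averaged up to a time $T_N\to\infty$ converges to $\pi$ for every such kernel if and only if $T_N=O(N)$. Moreover, whenever $T_N/N$ is unbounded, there is one fixed kernel for which, with high probability, the $\KSD$ returns to order one before time $T_N$ and the particles come close to a prescribed law, such as a point mass. This cannot happen before time $cN$. Finally, for a suitable kernel and exchangeable initial laws of relative entropy $O(N)$, the last iterate at time exactly $N$ has $\KSD$ of order one, although the time average has $\KSD$ of order $N^{-1/2}$. Our kernels are smooth and strictly positive definite, but they depend on the target and are not translation invariant. The failures occur along a subsequence of particle numbers.
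\end{abstract}

\section{Introduction}

Stein Variational Gradient Descent \citep{LW} approximates a probability density $\pi=e^{-V}$ on $\R^d$ by $N$ interacting particles. Given a symmetric positive definite kernel $k$, its continuous-time form is
\begin{equation}\label{svgd}
\dot x_i(t)=\frac1N\sum_{j=1}^N\big[\nabla_2k(x_i(t),x_j(t))-k(x_i(t),x_j(t))\nabla V(x_j(t))\big],\qquad 1\le i\le N .
\end{equation}
Write $\mu^N(t)$ for the empirical measure and $p^N(t)$ for the joint law of the particles, and put
\[
C^*(z):=\nabla_2k(z,z)\cdot\nabla V(z)+k(z,z)\Delta V(z)-\Delta_2k(z,z),\qquad C^*:=\sup_zC^*(z).
\]
Suppose that $k$ and $V$ are $\mathcal C^3$, the flow is complete, $p^N(0)$ has a $\mathcal C^2$ density, and $C^*<\infty$. \citet[Theorem 1]{BBG} proved that
\begin{align}
\frac1T\int_0^T\E\,\KSD^2(\mu^N(t)\|\pi)\,dt&\le\frac{\KL(p^N(0)\|\pi^{\otimes N})}{NT}+\frac{C^*}{N},\label{bbg1}\\
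\KL(p^N(T)\|\pi^{\otimes N})&\le\KL(p^N(0)\|\pi^{\otimes N})+C^*T.\label{bbg2}
\end{align}
Taking $T=N$ gives their rate $N^{-1/2}$ for the time-averaged empirical measure. Since \eqref{bbg2} keeps the entropy per particle bounded on $[0,N]$, it also gives tightness, and hence their weak convergence theorem for the time-averaged particle law.

The term $C^*T$ comes from the action of each particle on itself. At times much larger than $N$ it is large enough to pay for a macroscopic deviation from $\pi$, even if the particles start as independent samples of $\pi$. We ask whether such deviations really occur on this time scale, or whether the horizon $N$ belongs only to the proof.

\textbf{Challenges for lower bounds: }Linear growth of the joint entropy is not itself a failure. It already occurs when the particles settle at a stable equilibrium that approximates $\pi$ very well. Nor can a counterexample be read off from the mean-field equation, whose solution started at $\pi$ is constant. One must collect the self-interactions, each of size $1/N$, into a coherent force. To reach every superlinear horizon, this must be done with only a constant-factor loss. Raising the $\KSD$ is harder still. A fixed kernel corrects large-scale errors in time of order one, so the weak force has to be amplified by a factor that diverges with $N$.

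\textbf{Our contributions: }We show that the horizon $N$ is sharp among the \emph{admissible} kernels of Assumption~\ref{adm}. The first three results hold for every smooth target on $\R$, including the standard Gaussian.

Theorem~\ref{thm:avg} concerns time averages started from exact samples. Averages up to time $T_N\to\infty$ are consistent for every admissible kernel exactly when $T_N=O(N)$. For any other horizon, some kernel makes all the mass escape to infinity along a subsequence.

Theorem~\ref{thm:relapse}, our main result, concerns the $\KSD$ itself. Whenever $T_N/N$ is unbounded, we construct a kernel that carries exact samples into any prescribed open set of laws before time $T_N$, and raises their $\KSD$ to order one. The kernel does not depend on $N$, and the probability tends to one along a subsequence. By Proposition~\ref{prop:pos}, leaving a neighborhood of $\pi$ before time $cN$ is exponentially unlikely.

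Theorem~\ref{thm:last} shows that averaging is needed even on $[0,N]$. For a suitable kernel and initial laws allowed by \citet{BBG}, the $\KSD$ at time $N$ is almost surely bounded below for infinitely many $N$.

Theorem~\ref{thm:smooth} shows that smoothness alone does not extend the horizon. For a suitable heavy-tailed target, the $\KSD$ returns to order one before time $T_N$ although all derivatives of $k$ and of $V'$ are bounded.

These examples limit what can be proved from general hypotheses on the kernel. They make no claim about particular kernels such as the Gaussian or Mat\'ern kernels, or about discrete time.

\textbf{Past works: }The mean-field equation and its convergence were studied by \citet{LLN} and \citet{Korba}, and \citet{Chizat} give local last-iterate rates for it. The first finite-particle rate is due to \citet{SM}. For initial data close to the target, \citet{CS} extended the mean-field approximation to times of order $\sqrt N$.

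The closest work to ours is \citet{BBG}, together with \citet{BBK}, who derive from \eqref{bbg1} propagation of chaos for time averages, uniformly in the horizon. Guarantees at every physical time are known under extra structure. This includes Gaussian targets with bilinear kernels and their conjugates \citep{Liu23,BBK}, a target-adapted matrix kernel that makes the flow dissipate an energy \citep{TdH}, and added Langevin noise \citep{Priser,BK}. Theorem~\ref{thm:relapse} identifies the time scale on which pathwise guarantees of this kind can end when such structure is absent. Known failures of SVGD, such as variance collapse \citep{Ba} and the numerically observed degradation of i.i.d.\ samples \citep{HSX}, concern a limited number of particles, typically in high dimension. Here $d=1$ and $N\to\infty$. That the $\KSD$ can overlook escaping mass was shown, for static sequences of measures, by \citet{GM}.

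We borrow several ideas. Our change of variables is an instance of the conjugacy principle in \citet{BBK}. Building one smooth system from ever smaller perturbations, each acting on its own time scale, goes back to \citet{AK}. A chain of delayed and abrupt transfers between scales appears, for a different equation, in \citet{Tao}. The elimination of fast variables in Lemma~\ref{lem:load} is a standard device of singular perturbation theory.

\textbf{Notation: }Throughout, $V$ is $\mathcal C^\infty$. \emph{Exact samples} means $p^N(0)=\pi^{\otimes N}$. We write $\mu(f)=\int f\,d\mu$ and $f^{\otimes2}(u,u')=f(u)f(u')$. The time-$z$ flow of a vector field $f$ is $S^f_z$, and $\|\cdot\|$ is the maximum norm on $\R^N$. The uniform law on an interval $J$ is $\Un_J$, with $\Un=\Un_{[0,1]}$. The Wasserstein-1 distance is $\W$. Sets of laws carry the weak topology. Finally, $\KSD(\mu\|\pi)$ is the RKHS norm of the velocity field $\int[\nabla_2k(\cdot,y)-k(\cdot,y)\nabla V(y)]\mu(dy)$.

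\section{Finite-Particle Guarantees up to Times of Order \texorpdfstring{$N$}{N}}

We first record what the entropy method gives, in any dimension.

\begin{assumption}\label{adm}
A symmetric positive definite kernel $k$ is \emph{admissible} for $\pi$ if:
\begin{itemize}
\item[(a)] $k$ is $\mathcal C^3$, its derivatives of order $0,1,2$ are bounded, and the flow \eqref{svgd} is complete;
\item[(b)] $C^*<\infty$;
\item[(c)] every tight sequence of laws with $\KSD(\mu_n\|\pi)\to0$ converges weakly to $\pi$.
\end{itemize}
\end{assumption}

Theorem 2 of \citet{BBG} is stated for translation invariant kernels. Its proof uses translation invariance only to obtain (c) from \citet{GM}. Define the time-averaged particle law
\[
\bar\mu^N_T:=\frac1T\int_0^T\PP(x_1(t)\in\cdot\,)\,dt .
\]

\begin{proposition}\label{prop:pos}
Let $k$ be admissible and start from exact samples.
\begin{itemize}
\item[(a)] If $T_N\to\infty$ and $T_N=O(N)$, then $\bar\mu^N_{T_N}\to\pi$ weakly.
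\item[(b)] For every neighborhood $\mathcal V$ of $\pi$ there is $c>0$ such that, for all large $N$,
\[
\PP\big(\mu^N(t)\in\mathcal V\text{ for all }t\le cN\big)\ge1-e^{-cN}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
Part (a) is the argument of \citet[Theorem 2]{BBG}. By \eqref{bbg2} and exchangeability, $\KL(\bar\mu^N_{T_N}\|\pi)\le C^*T_N/N$, which gives tightness. By \eqref{bbg1} and convexity the $\KSD$ tends to zero, and Assumption~\ref{adm}(c) applies.

For (b), the proof of \citet[Theorem 1]{BBG} shows that the vector field in \eqref{svgd} has divergence $N\,\KSD^2(\mu^N\|\pi)-N^{-1}\sum_iC^*(x_i)$ with respect to $\pi^{\otimes N}$. Let $X_t$ be its flow. Liouville's formula gives, for every Borel set $\mathcal A$,
\begin{equation}\label{vol}
\pi^{\otimes N}(X_t\mathcal A)\ge e^{-C^*t}\,\E\Big[\mathbf 1_{\mathcal A}\exp\Big(N\int_0^t\KSD^2(\mu^N(s)\|\pi)\,ds\Big)\Big]\ge e^{-C^*t}\pi^{\otimes N}(\mathcal A).
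\end{equation}
Let $k_*=\sup_xk(x,x)^{1/2}$. Choose $a>0$ and $1$-Lipschitz functions $f_1,\dots,f_m$ bounded by $1$ such that $\max_l|\mu(f_l)-\pi(f_l)|\le(1+k_*)a$ implies $\mu\in\mathcal V$. By \eqref{vol} and the inequalities of Hoeffding and Markov, outside an event of probability $(2m(T+1)+1)e^{C^*T-Na^2/2}$ we have
\[
\max_l|\mu^N(t)(f_l)-\pi(f_l)|\le a\quad\text{at all integer }t\le T,\qquad\int_0^T\KSD^2(\mu^N(t)\|\pi)\,dt\le a^2 .
\]
Every particle has speed at most $k_*\KSD(\mu^N(t)\|\pi)$, so it then moves by at most $k_*a$ in unit time. Take $T=cN$ with $c$ small.
\end{proof}

\section{Time Averages beyond the Linear Horizon}\label{sec:avg}

From now on $d=1$.

\begin{theorem}\label{thm:avg}
Let $\pi=e^{-V}$ be a smooth probability density on $\R$, and suppose that $\limsup T_N/N=\infty$. There are an admissible, $\mathcal C^\infty$, strictly positive definite kernel and integers $N_n\to\infty$ such that, starting from exact samples,
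\[
\bar\mu^{N_n}_{T_{N_n}}([-R,R])\longrightarrow0\qquad\text{for every }R>0 .
\]
Consequently, for $T_N\to\infty$, the convergence $\bar\mu^N_{T_N}\to\pi$ holds for all admissible kernels if and only if $T_N=O(N)$.
\end{theorem}

The proof uses three tools, all of which return in Section~\ref{sec:ksd}.

\textbf{Quantile coordinates: }Let $\Pi$ be the distribution function of $\pi$. Put $u_i=\Pi(x_i)$ and
\begin{equation}\label{conj}
k(x,y)=\frac{K(\Pi(x),\Pi(y))}{\pi(x)\pi(y)} .
\end{equation}
Then $\partial_2k(x,y)-k(x,y)V'(y)=\partial_2K(\Pi(x),\Pi(y))/\pi(x)$. Let $\mu=\mu_t$ denote the empirical measure of the $u_i$. We obtain
\begin{equation}\label{uflow}
\dot u_i=v_K(u_i):=\mu\big(\partial_2K(u_i,\cdot)\big),\qquad\KSD^2=\iint\partial_1\partial_2K\,d\mu\,d\mu,
\end{equation}
and $C^*(z)=-\partial_2^2K(\Pi(z),\Pi(z))$. Exact samples become i.i.d.\ samples of $\Un$.

A \emph{feature} is a function in $\mathcal C_c^\infty(0,1)$, extended by zero to $\R$. A \emph{finite-rank kernel} is a finite sum $K=\sum_l\chi_l^{\otimes2}$ over features, which can always be chosen linearly independent. For such a kernel, $v_K=\sum_l\mu(\chi_l')\chi_l$ and $\KSD^2=\sum_l\mu(\chi_l')^2$. We call $\mu(\chi')$ the \emph{force} on the feature $\chi$.

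\textbf{Collecting the self-interactions: }Fix a smooth even function $\alpha$ that vanishes outside $(-\frac12,\frac12)$ and has $\alpha'<0$ on $(0,\frac12)$. Given $\sigma\in(0,\frac1{40}]$, let $g(y)=\epsilon\tanh(y/\epsilon)\alpha(y)/\alpha(0)$, with $\epsilon>0$ so small that
\[
-\sigma\le g'\le1=g'(0).
\]
The function $g$ is odd and is positive on $(0,\frac12)$. Fix $y_0\in(0,\frac14)$ with $g'\ge\frac12$ on $[-y_0,y_0]$.

Take a feature $\varphi$, a closed interval $I_b\subset(0,1)$ disjoint from its support, and a number $G>0$. Tile $I_b$ by cells $[o_j-\delta,o_j+\delta]$, and define
\begin{equation}\label{battery}
\begin{gathered}
a_j(u)=\sqrt\delta\,\alpha\Big(\frac{u-o_j}{\delta}\Big),\qquad b(u)=\frac{20G\delta}{|I_b|}\sum_jg\Big(\frac{u-o_j}{\delta}\Big),\\
\Bat=(\varphi+b)^{\otimes2}+\sum_ja_j^{\otimes2}.
\end{gathered}
\end{equation}
We call $\Bat$ a \emph{battery}. A particle that is alone in its cell pulls itself to the center, where $b'$ is largest. Together these particles exert a steady force on $\varphi+b$, which moves the other particles along $\varphi$. Note that $\|\varphi'+b'\|_\infty\le L:=\|\varphi'\|_\infty+20G/|I_b|$. Since the cells have disjoint interiors,
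\begin{equation}\label{norm}
\|\Bat\|_{\mathcal C^m}\le C_m\delta^{1-m}\qquad(m\ge1),
\end{equation}
with $C_m$ independent of $\delta$.

\begin{lemma}\label{lem:bat}
Fix $\varphi,I_b,G,g$ and $t_0>0$. There are cell sizes $\delta=\delta_N\asymp1/N$ and events $\mathcal G_N$, depending only on the exact samples, with $\PP(\mathcal G_N)\to1$ and the following property. Let $\lambda>0$, and let $K$ be any finite-rank kernel whose features are supported outside $I_b$. On $\mathcal G_N$, the flow of $K+\lambda\Bat$ satisfies $\mu_t(b')\ge G$ for all $t\ge t_0/\lambda$.
\end{lemma}

\begin{proof}
The velocity vanishes at the endpoints of every cell, so no particle enters or leaves a cell. In the coordinate $y=(u-o_j)/\delta$, a particle alone in its cell obeys
\[
\dot y=\frac{\lambda}{N\delta}\alpha(y)\alpha'(y)+\lambda\mu(\varphi'+b')\frac{20G}{|I_b|}g(y).
\]
The second term is at most $C\lambda$ in absolute value. Hence there is $\varsigma\in(0,\frac1{20}]$ such that $N\delta\le\varsigma$ implies $\frac d{dt}|y|\le-\lambda/t_0$ whenever $y_0\le|y|\le\frac14$. For large $N$, choose a tiling with $\varsigma/2\le N\delta_N\le\varsigma$.

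Call a particle good if it is alone in its cell and starts with $|y|\le\frac14$. From time $t_0/\lambda$ on, all good particles have $|y|\le y_0$. Their expected number is $\frac14N|I_b|(1-2\delta)^{N-1}\ge0.225N|I_b|$, and moving one sample changes their number by at most $2$. Let $\mathcal G_N$ be the event that at least $N|I_b|/5$ particles are good and at most $2N|I_b|$ lie in $I_b$. By the bounded differences inequality, $\PP(\mathcal G_N)\to1$. On this event, $\mu_t(b')\ge20G(\frac1{10}-2\sigma)\ge G$.
\end{proof}

The scale $N$ is now visible. The battery acts in time of order $1/\lambda$, and by \eqref{norm} its $\mathcal C^2$ norm is of order $\lambda N$. It is therefore a small perturbation as soon as it is allowed a time much longer than $N$.

\textbf{Passing to one kernel: }Fix nonzero features $\psi_1,\psi_2,\dots$ that are dense among all features in the $\mathcal C^1$ norm. Our constructions proceed in stages,
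\begin{equation}\label{stages}
K_0=0,\qquad K_n=K_{n-1}+c_n\psi_n^{\otimes2}+\lambda_n\Bat_n,\qquad\lambda_n=C_n/T_{N_n}.
\end{equation}
The battery $\Bat_n$ has $I_b\subset(1-1/n,1)$ and $\delta=\delta_{N_n}$. Its remaining data and the constant $C_n$ are fixed before $N_n$. We will be free to take $c_n>0$ and $N_n/T_{N_n}$ arbitrarily small, and $N_n$ arbitrarily large.

\begin{lemma}\label{lem:glue}
Suppose that a finite horizon and a positive tolerance are specified after each stage $n$. The choices in \eqref{stages} can be made so that $K=\lim K_n$ exists in $\mathcal C^2$ and the following hold.
\begin{itemize}
\item[(a)] The kernel \eqref{conj} is admissible, $\mathcal C^\infty$ and strictly positive definite. If $T_N=e^N$, all its derivatives are bounded.
\item[(b)] Up to the $n$th horizon, the flows \eqref{uflow} of $K$ and $K_n$ from any common initial configuration differ in $\|\cdot\|$ by at most the $n$th tolerance.
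\end{itemize}
\end{lemma}

\begin{proof}
The $n$th increment is supported in a compact subset of $(0,1)^2$ that does not depend on $N_n$. By \eqref{norm}, its $\mathcal C^m$ norm is $O(c_n+N_n^{m-1}/T_{N_n})$ in both coordinate systems. We can thus make its $\mathcal C^2$ norm at most $2^{-n}$, and also small enough for (b) at all earlier stages, by Gr\"onwall's lemma. If $T_N=e^N$, we can do the same for its $\mathcal C^n$ norm.

In all cases we can make $\|c_n\psi_n^{\otimes2}+\lambda_n\varphi_n^{\otimes2}\|_{\mathcal C^n}\le2^{-n}$. On any compact subset of $(0,1)^2$, the increments agree with these kernels for large $n$. Hence $k$ is smooth. The velocity is Lipschitz and vanishes at $0$ and $1$, so the flow is complete, and $C^*\le\|K\|_{\mathcal C^2}$.

Each $K-c_n\psi_n^{\otimes2}$ is positive definite. By density of the $\psi_n$, the kernel $K$ is strictly positive definite on $(0,1)$. Also $\KSD^2\ge c_n\mu(\psi_n')^2$. A limit point of a tight sequence with vanishing $\KSD$ is therefore a law on $(0,1)$ that annihilates the derivative of every feature, so it equals $\Un$.
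\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:avg}]
At stage $n$, fix $c_n$ and write $K_{n-1}+c_n\psi_n^{\otimes2}=\sum_l\chi_l^{\otimes2}$, with linearly independent features $\chi=(\chi_l)$. Choose $\epsilon\le1/(10n)$ so that they are supported in $J=[2\epsilon,1-2\epsilon]$. Let $\varphi$ be a feature equal to $u-\frac12$ on $[\epsilon,1-\epsilon]$. Attach to it a battery with $G=\|\varphi'\|_\infty+1$ and $\lambda=n^2/T_N$.

Put $\rho_\vartheta=(S^\varphi_\vartheta)_\#\Un$. Choose $t_0\le1/(1+L)$ so small that $\rho_\vartheta$ has constant density $e^{-\vartheta}$ on $J$ for all $\vartheta\ge-Lt_0$. Let $\theta(t)=\lambda\int_0^t\mu(\varphi'+b')$. On $\mathcal G_N$ we have $|\dot\theta|\le\lambda L$ always, and $\dot\theta\ge\lambda$ after time $t_0/\lambda$. Therefore
\[
\theta\ge-Lt_0,\qquad\int_0^{T_N}|\dot\theta|\le Ln^2,\qquad\theta(t)\ge n-1\quad\text{for }t\ge T_N/n .
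\]

We show that $\mu_t$ follows $\rho_{\theta(t)}$ on $[0,T_N]$. Constants may depend on $n$ but not on $N$. In $\mu_t$, freeze the particles of $I_b$ at their initial positions; this does not change $s:=\mu(\chi')$. Then $\dot u_i=\chi(u_i)^\top s+\varphi(u_i)\dot\theta$, so $S^\varphi_{-\theta}(u_i)$ has speed at most $C|s|$. Hence
\[
\W(\mu_t,\rho_{\theta(t)})\le C\omega(t),\qquad\omega(t):=\W(\mu_0,\Un)+\int_0^t|s| .
\]
Next, $\dot s=\mu(\chi''\chi^\top)s+\mu(\chi''\varphi)\dot\theta$. Integration by parts gives
\[
\rho_\theta(\chi''\chi^\top)=-e^{-\theta}\,\Un(\chi'\chi'^\top)\prec0,\qquad\rho_\theta(\chi''\varphi)=0 .
\]
While $\omega$ stays below a small constant, it follows that $\frac d{dt}|s|\le-\gamma|s|+C\omega|\dot\theta|$ for some $\gamma>0$. Since $|s(0)|\le C\omega(0)$, integration gives $\omega(t)\le C\omega(0)+C\int_0^t\omega|\dot\theta|$. By Gr\"onwall's lemma and continuity, $\omega(T_N)\le C\omega(0)$ whenever $\omega(0)$ is small enough. Also $\omega(0)\to0$ in probability.

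Thus, if $N=N_n$ is large, with probability at least $1-1/n$ we have
\[
\mu_t([3\epsilon,1-3\epsilon])\le e^{1-n}+1/n\qquad\text{for all }t\in[T_N/n,T_N].
\]
Apply Lemma~\ref{lem:glue} with horizon $T_{N_n}$ and tolerance $\epsilon$. For the limiting kernel, the time-averaged particle law gives mass at most $e^{1-n}+3/n$ to $[4\epsilon,1-4\epsilon]$. These intervals exhaust $(0,1)$. The last assertion follows from Proposition~\ref{prop:pos}(a).
\end{proof}

\section{Finite-Particle Lower Bounds in KSD Metric}\label{sec:ksd}

In the preceding proof, the mass leaves along a path on which the existing features feel no force. The next results show that the particles can also be moved against the forces of the kernel, on the same time scale.

\begin{theorem}\label{thm:relapse}
Let $\pi=e^{-V}$ be a smooth probability density on $\R$, let $\mathcal U$ be a nonempty open set of laws on $\R$, and suppose that $\limsup T_N/N=\infty$. There are an admissible, $\mathcal C^\infty$, strictly positive definite kernel, a constant $c_0>0$ and integers $N_n\to\infty$ such that, starting from exact samples and with $N=N_n$,
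\[
\PP\big(\text{for some }t\le T_N:\ \mu^N(t)\in\mathcal U\ \text{ and }\ \KSD(\mu^N(t)\|\pi)\ge c_0\big)\longrightarrow1 .
\]
\end{theorem}

\begin{remark}[Optimality]
For example, there is a kernel for which exact standard Gaussian samples evolve, before time $N\log\log N$, into a configuration with $99\%$ of the particles in $[10,10.01]$. The condition on $T_N$ cannot be replaced by $T_N=o(N)$, by Proposition~\ref{prop:pos}(b). That proposition also covers the $\KSD$ of our kernels, which is weakly continuous by \eqref{uflow}. We do not know whether one fixed kernel can produce such an excursion from exact samples by time $CN$ for a large constant $C$.
\end{remark}

\begin{theorem}\label{thm:last}
Let $\pi$ and $\mathcal U$ be as in Theorem~\ref{thm:relapse}. There are an admissible, strictly positive definite kernel with bounded derivatives of all orders, constants $c_0,C>0$, and smooth exchangeable initial densities $p^N(0)\le e^{CN}\pi^{\otimes N}$ such that, for infinitely many $N$, almost surely
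\[
\mu^N(N)\in\mathcal U\qquad\text{and}\qquad\KSD(\mu^N(N)\|\pi)\ge c_0 .
\]
\end{theorem}

These initial laws need not be product measures, but their relative entropy is at most $CN$. So \eqref{bbg1} gives the rate $N^{-1/2}$ for the average over $[0,N]$ of the same trajectories.

\begin{theorem}\label{thm:smooth}
Suppose that $\limsup T_N/N=\infty$. There are a probability density $\pi=e^{-V}$ on $\R$ and an admissible, strictly positive definite kernel $k$ such that $V'$, $k$ and all their derivatives are bounded, with the following property. For some $c_0>0$, starting from exact samples,
\[
\limsup_{N\to\infty}\PP\Big(\sup_{t\le T_N}\KSD(\mu^N(t)\|\pi)\ge c_0\Big)=1 .
\]
\end{theorem}

\begin{remark}[Higher dimensions]
Consider a product target $\pi\otimes\pi'$ on $\R^d$, where the potential of $\pi'$ is smooth with bounded Hessian, and use the kernel $k(x_1,y_1)$. The first coordinates follow the one-dimensional flow, and the $\KSD$ dominates that of the first marginal. The $\KSD$ lower bounds therefore hold in every dimension under the hypotheses of \eqref{bbg1}. This kernel is not strictly positive definite and does not satisfy Assumption~\ref{adm}(c).
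\end{remark}

The proofs are in Appendix~\ref{app}. They use a chain of amplifiers, each much slower than the one it drives. An amplifier is a single feature with three parts, besides its battery. The \emph{engine} is a field with a repelling zero, and it exerts a force once a small amount of mass has been compressed near that zero. The \emph{lock} is a narrow bump that resists this force up to a threshold and then gives way. The third part compresses the engine of the next faster amplifier. However slowly an engine is compressed, it discharges at its own speed when the lock gives way. The property that passes from one stage to the next is the following. Fix a law $\nu$ on $(0,1)$.

\begin{definition}\label{def:relay}
Let $K$ be a finite-rank kernel, $e$ a feature, $D,F\ge1$ and $r\in(0,1)$. A \emph{driven path} with \emph{input} $\tau$ is an absolutely continuous solution $u:[0,t_1]\to\R^N$, for any $N\ge1$ and $t_1\ge0$, of
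\[
\dot u_i=v_K(u_i)-e(u_i)\dot\tau+\xi_i,
\]
where
\[
\tau(0)=0,\qquad0\le\dot\tau\le r,\qquad\tau(t_1)\le D,\qquad\W(\mu_0,\Un)+\int_0^{t_1}\|\xi\|\le r .
\]
We call $(K,e,D,F,r)$ a \emph{relay of accuracy} $\eps$ if every driven path satisfies:
\begin{itemize}
\item[(R1)] $|\mu_t(e')|\le F$ for all $t\le t_1$;
\item[(R2)] if $\tau(t_1)=D$, then $\W(\mu_t,\nu)\le\eps$ at some time $t\le t_1$ with $\tau(t)\ge1$.
\end{itemize}
\end{definition}

There is no lower bound on $\dot\tau$ and no upper bound on $t_1$. This is what lets a relay respond to a force that vanishes as $N\to\infty$.

\begin{proposition}\label{prop:step}
Let $(K,e,D,F,r)$ be a relay of accuracy $\eps$ with $D\le2$. Let $\psi$ be a nonzero feature, let $0<\eta\le\frac1{100}$, and put $A=F+5\eta$. There are a nonzero multiple $\tilde\psi$ of $\psi$, a feature $e_+$, battery data $\varphi,I_b,G,g,t_0$ with $I_b\subset(1-\eta,1)$, and $\lambda_0>0$ such that the kernels
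\[
K_+=K+\lambda\tilde\psi^{\otimes2}+\lambda\Bat,\qquad0<\lambda\le\lambda_0,
\]
have the following properties.
\begin{itemize}
\item[(a)] For every $\lambda$ and every cell size $\delta$, there is $r_+$ such that $(K_+,e_+,D+5\eta,F+6\eta,r_+)$ is a relay of accuracy $\eps+\eta$.
\item[(b)] Let $\delta=\delta_N$ and start the flow of $K_+$ from $N$ exact samples. With probability tending to one, uniformly in $\lambda$, we have $\W(\mu_t,\nu)\le\eps+\eta$ for some $t\le3/\lambda$.
\item[(c)] For every $\lambda$ and $\delta$, let $N'=\lfloor1/(6A\lambda)\rfloor$. There is a subset of $(0,1)^{N'}$ of volume at least $e^{-(10A+3)N'}$ from which the flow of $K_+$ satisfies $\W(\mu_t,\nu)\le\eps+\eta$ for some $t\in[N',24N']$.
\end{itemize}
\end{proposition}

\begin{thebibliography}{99}\small
\bibitem[Anosov and Katok(1970)]{AK} D.~V. Anosov and A.~B. Katok. New examples in smooth ergodic theory. Ergodic diffeomorphisms. \emph{Trans. Moscow Math. Soc.}, 23, 1970.
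\bibitem[Ba et~al.(2022)]{Ba} J.~Ba, M.~A. Erdogdu, M.~Ghassemi, S.~Sun, T.~Suzuki, D.~Wu, and T.~Zhang. Understanding the variance collapse of SVGD in high dimensions. \emph{ICLR}, 2022.
\bibitem[Balasubramanian et~al.(2026)]{BBK} K.~Balasubramanian, S.~Banerjee, and A.~Korba. Uniform-in-time propagation-of-chaos for Stein variational gradient descent. arXiv:2607.00149, 2026.
\bibitem[Banerjee et~al.(2024)]{BBG} S.~Banerjee, K.~Balasubramanian, and P.~Ghosal. Improved finite-particle convergence rates for Stein variational gradient descent. arXiv:2409.08469, 2024.
\bibitem[Banerjee and Kim(2026)]{BK} S.~Banerjee and D.~Kim. Quantitative target convergence and uniform-in-time propagation of chaos for Langevin-regularized SVGD. arXiv:2608.28827, 2026.
\bibitem[Carrillo and Skrzeczkowski(2023)]{CS} J.~A. Carrillo and J.~Skrzeczkowski. Convergence and stability results for the particle system in the Stein gradient descent method. arXiv:2312.16344, 2023.
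\bibitem[Chizat et~al.(2026)]{Chizat} L.~Chizat, M.~Colombo, R.~Colombo, and X.~Fern\'andez-Real. Quantitative local convergence of mean-field Stein variational gradient flow. arXiv:2605.09456, 2026.
\bibitem[Gorham and Mackey(2017)]{GM} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. \emph{ICML}, 2017.
\bibitem[Hess-Childs et~al.(2026)]{HSX} E.~Hess-Childs, D.~Slep\v{c}ev, and L.~Xu. Radon--Wasserstein gradient flows for interacting-particle sampling in high dimensions. arXiv:2602.05227, 2026.
\bibitem[Korba et~al.(2020)]{Korba} A.~Korba, A.~Salim, M.~Arbel, G.~Luise, and A.~Gretton. A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}, 2020.
\bibitem[Liu and Wang(2016)]{LW} Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.
\bibitem[Liu et~al.(2023)]{Liu23} T.~Liu, P.~Ghosal, K.~Balasubramanian, and N.~Pillai. Towards understanding the dynamics of Gaussian--Stein variational gradient descent. \emph{NeurIPS}, 2023.
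\bibitem[Lu et~al.(2019)]{LLN} J.~Lu, Y.~Lu, and J.~Nolen. Scaling limit of the Stein variational gradient descent: the mean field regime. \emph{SIAM J. Math. Anal.}, 51, 2019.
\bibitem[Priser et~al.(2024)]{Priser} V.~Priser, P.~Bianchi, and A.~Salim. Long-time asymptotics of noisy SVGD outside the population limit. arXiv:2406.11929, 2024.
\bibitem[Shi and Mackey(2023)]{SM} J.~Shi and L.~Mackey. A finite-particle convergence rate for Stein variational gradient descent. \emph{NeurIPS}, 2023.
\bibitem[Tao(2016)]{Tao} T.~Tao. Finite time blowup for an averaged three-dimensional Navier--Stokes equation. \emph{J. Amer. Math. Soc.}, 29, 2016.
\bibitem[Teolis and de~Hoop(2026)]{TdH} T.~Teolis and M.~V. de~Hoop. Target-adapted Green--Bessel SVGD: uniform-in-time propagation of chaos and last-iterate consistency. arXiv:2609.08122, 2026.
\end{thebibliography}

\appendix
\section{Proofs}\label{app}

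\subsection{Two estimates that are uniform in time}

While a lock holds, its feature is displaced by a small amount $\theta(t)$. This may last arbitrarily long, and we have no bound on the total variation of $\theta$. The next two lemmas show that the effects of this motion do not accumulate. All paths are absolutely continuous.

\begin{lemma}\label{lem:one}
Let $Z:\R^N\to\R^N$ and $\Phi:\R^N\to\R$ be $\mathcal C^1$ and $L_0$-Lipschitz for $\|\cdot\|$. Suppose that $\dot y=Z(y)\dot\theta+\zeta$, with $\theta(0)=0$ and $|\theta|\le a\le L_0$. Then, with $C$ depending only on $L_0$,
\begin{gather*}
\|y(t)-S^Z_{\theta(t)}y(0)\|\le C\int_0^t\|\zeta\|,\\
\Big|\int_0^t\Phi(y)\dot\theta-\int_0^{\theta(t)}\Phi(S^Z_\vartheta y(0))\,d\vartheta\Big|\le Ca\int_0^t\|\zeta\| .
\end{gather*}
\end{lemma}

\begin{proof}
The path $z=S^Z_{-\theta}y$ satisfies $\dot z=DS^Z_{-\theta}(y)\zeta$, so $\|\dot z\|\le C\|\zeta\|$. This gives the first bound. The function $\Gamma(\theta,z)=\int_0^\theta\Phi(S^Z_\vartheta z)\,d\vartheta$ is $Ca$-Lipschitz in $z$, and $\frac d{dt}\Gamma(\theta,z)=\Phi(y)\dot\theta+D_z\Gamma\,\dot z$. Integrating gives the second bound.
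\end{proof}

\begin{lemma}\label{lem:load}
Let $\chi=(\chi_1,\dots,\chi_q)$ and $\phi$ be smooth functions supported in a compact interval $J$, with the $\chi_l$ linearly independent. There are $h_0,C>0$, depending only on these data, with the following property. Let $h\le h_0$, and let $\Lambda$ be a symmetric matrix with spectrum in $[\lambda,\bar\lambda]$, where $\lambda>0$. Suppose that, for some $N$ and on some interval $[0,t_1]$,
\[
\dot u_i=\chi(u_i)^\top\Lambda\,\mu(\chi')+\phi(u_i)\dot\theta+\xi_i,\qquad\theta(0)=0,
\]
where
\[
|\theta|\le h^3,\qquad\int_0^{t_1}\dot\theta^2\le\lambda h^2,\qquad\W(\mu_0,\Un_J)+\int_0^{t_1}\|\xi\|\le h^3\lambda/\bar\lambda .
\]
Then $\W(\mu_t,\Un_J)\le Ch$ and $\int_0^t\mu(\phi')\dot\theta\le Ch^3$ for all $t\le t_1$.
\end{lemma}

\begin{proof}
Put $s=\mu(\chi')$, $M=\mu(\chi''\chi^\top)$ and $f=\mu(\chi''\phi)$. These are bounded, and
\begin{equation}\label{sdot}
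\dot s=M\Lambda s+f\dot\theta+O(\|\xi\|).
\end{equation}
At $\mu=\Un_J$ they equal $0$, $M_0=-\Un_J(\chi'\chi'^\top)$ and $f_0=\Un_J(\chi\phi'')$, by integration by parts. The matrix $M_0$ is symmetric and negative definite. Choose $\rho,\gamma>0$ such that $\W(\mu,\Un_J)\le\rho$ implies $x^\top Mx\le-\gamma|x|^2$ for all $x$. We argue up to the first time at which $\W(\mu_t,\Un_J)=\rho$.

By \eqref{sdot},
\[
\tfrac12\tfrac d{dt}\,s^\top\Lambda s\le-\gamma|\Lambda s|^2+C|\Lambda s||\dot\theta|+C\bar\lambda\|\xi\| .
\]
Since $|s(0)|\le Ch^3\lambda/\bar\lambda$, Young's inequality gives $s^\top\Lambda s+\gamma\int_0^t|\Lambda s|^2\le C\lambda h^2$. Using $|s|\le|\Lambda s|/\lambda$, we deduce
\begin{equation}\label{lag}
|s|\le Ch,\qquad\int_0^t|s|\big(|\Lambda s|+|\dot\theta|\big)\le Ch^2 .
\end{equation}

We now eliminate $\Lambda s$. Let $\iota$ be a smooth, compactly supported matrix function that equals the inverse on the compact set of matrices with $x^\top Mx\le-\gamma|x|^2$ and norm at most $\sup|\chi''||\chi|$. Let $Q(u)$ be the $N\times q$ matrix with rows $\chi(u_i)^\top\iota(M)$, and put $Z_i(u)=\phi(u_i)-(Qf)_i$. Both $Q$ and $Z$ are bounded and have bounded derivatives for the maximum norm, uniformly in $N$. By \eqref{sdot}, $\dot u=Q\dot s+Z(u)\dot\theta+O(\|\xi\|)$. Hence $y=u-Q(u)s$ satisfies
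\[
\dot y=Z(y)\dot\theta+\zeta,\qquad\|\zeta\|\le C|s|\big(|\Lambda s|+|\dot\theta|\big)+C\|\xi\|,\qquad\int_0^t\|\zeta\|\le Ch^2 .
\]
Apply Lemma~\ref{lem:one} with $\Phi(u)=N^{-1}\sum_i\phi'(u_i)$. It gives $\|y(t)-y(0)\|\le Ch^2$ and $|\int_0^t\Phi(y)\dot\theta|\le Ch^3$. Thus $\|u(t)-u(0)\|\le Ch$, and so $\W(\mu_t,\Un_J)\le Ch$. If $h_0$ is small, the level $\rho$ is never reached.

It remains to compare $\Phi(u)$ with $\Phi(y)$. Taylor expansion gives
\[
\Phi(u)-\Phi(y)=\mu(\phi''\chi^\top)M^{-1}s+O(|s|^2)=f_0^\top M_0^{-1}s+O(h|s|).
\]
On the other hand, \eqref{sdot} and the symmetry of $M_0$ give
\[
f_0^\top M_0^{-1}s\,\dot\theta=\tfrac12\tfrac d{dt}\big(s^\top M_0^{-1}s\big)-s^\top\Lambda s+O\big(h|s|(|\Lambda s|+|\dot\theta|)+\|\xi\|\big).
\]
Both $s^\top M_0^{-1}s$ and $-s^\top\Lambda s$ are nonpositive. Integrating and using \eqref{lag}, we obtain
\[
\int_0^t(\Phi(u)-\Phi(y))\dot\theta\le C|s(0)|^2+Ch^3\le Ch^3 .\qedhere
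\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}

\textbf{Step 1: Construction. }Define
\[
Y(z)=\int_{-1/2}^{1/2}\alpha'(S^\alpha_zy)\,dy .
\]
Then $Y(0)=0$ and $Y'(0)=-\int(\alpha')^2<0$. Also $Y(z)\to0$ as $z\to\infty$, because all interior orbits tend to $\frac12$. Multiplying $\alpha$ by a constant, once and for all, we may assume that $\min_{z\ge0}Y=Y(z_1)=-1$ for some $z_1>0$. Fix $z_0<0$ with $Y\ge0$ on $[z_0,0]$ and $y_*:=Y(z_0)>0$. Fix $z_2>z_1$ with $A|Y|\le\eta$ on $[z_2,\infty)$.

Set
\[
G=1+5A+4A\|\alpha'\|_\infty,\qquad\sigma=\min\{\eta/(40G),\,y_*/4\},
\]
and take $g$ and $y_0$ for this $\sigma$. Choose $\tilde\psi$ with $\|\tilde\psi\|_\infty\|\tilde\psi'\|_\infty\le r\eta/12$. Then
\begin{equation}\label{weak}
\int\lambda\|\tilde\psi\|_\infty|\mu_t(\tilde\psi')|\,dt\le r/4\quad\text{over any interval of length at most }3/(\eta\lambda).
\end{equation}
Choose $\beta\le\min\{r/40,\eta/2\}$ so that $e$, $\psi$ and the features of $K$ are supported in $(0,1-2\beta]$. Put $I_b=[1-\beta/2,1-\beta/4]$, and fix distinct points $u_e,u_\ell$ in $(1-\beta,1-3\beta/4)$. The engine and the lock are
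\[
e_+(u)=A\,g\Big(\frac{u-u_e}{\varrho}\Big),\qquad\ell(u)=H\alpha\Big(\frac{u-u_\ell}{w}\Big).
\]
We take $\varrho$ and $w$ small enough that $I_e=[u_e-\varrho,u_e+\varrho]$ and $I_\ell=[u_\ell-w,u_\ell+w]$ are disjoint subsets of $(1-\beta,1-3\beta/4)$. The remaining conditions on $\varrho$, $H$ and $w$ follow.

The force of the engine after compression for time $z$ is
\[
P(z):=\Un\big(e_+'\circ S^{e_+}_{-z}\big)=A\,R(Az/\varrho),\qquad R(z):=\int_{-1/2}^{1/2}g'(S^g_{-z}y)\,dy .
\]
The function $R$ is smooth, $R(0)=0$, $-\sigma\le R<1$, and $R(z)\to1$ as $z\to\infty$. For $j\ge2$, let $m_j$ be the first positive point at which $R=1-1/j$. Then $m_j\to\infty$. Take $\varrho=A(D+4\eta)/m_j$, with $j$ so large that
\begin{equation}\label{eng}
P\ge A-\eta\ \text{ on }[\eta,\infty),\qquad5\varrho\log\frac1{\varrho y_0}\le1 .
\end{equation}
By the choice of $m_j$, we have $\max_{[0,D+3\eta]}P<P(D+4\eta)$. So we can choose $H$ and $0<\kappa<\min\{\eta,y_*/4\}$ such that
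\begin{equation}\label{thr}
P\le H-2\kappa\ \text{ on }[0,D+3\eta],\qquad P\ge H+2\kappa\ \text{ on }[D+4\eta-\kappa,D+4\eta].
\end{equation}
In particular $A/2\le H\le A$.

In Step 3 we fix a small number $h$ that does not depend on $w$, $\delta$ or $\lambda$. We then choose $w$ so that the numbers $\theta_j:=wz_j/H$, $j=0,1,2$, have absolute value at most $h^3$. Finally put
\[
\varphi=-e+e_++\ell .
\]
With $L$ as defined after \eqref{battery}, choose $t_0\le1$ and $\lambda_0\le1$ so that $t_0L\|e\|_\infty\le r/4$ and $\lambda_0L\le r$. Step 6 decreases $\lambda_0$ once more. Along any path we write
\[
\theta(t)=\lambda\int_0^t\mu(-e'+e_+'+\ell'+b').
\]
This function is $\mathcal C^1$, and $|\dot\theta|\le\lambda L\le r$.

\medskip
\textbf{Step 2: Splitting a driven path. }To prove (a), consider a driven path for $K_+$ and $e_+$, with input $\tau$ and tolerance $r_+$. In Steps 2--4, constants $C$ do not depend on $h,w,\delta,\lambda,N$ or the path. The symbol $o(1)$ denotes a quantity that tends to zero as $r_+\to0$, with the other parameters fixed, uniformly in $N$ and the path. We choose $r_+$ last.

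Group the particles according to whether they start in $I_e$, in $I_\ell$, in a given cell of $I_b$, or elsewhere. Call the last group \emph{old}. The supports of the fields belonging to different groups are separated by gaps, in which the only velocity is $\xi$. For small $r_+$, no particle ever meets the support belonging to another group. Moreover, a particle that visits the support of $e_+$ starts within $r_+$ of it. Such particles have total mass $\varrho+o(1)$, so $|\mu_t(e_+')|\le A+o(1)\le F+6\eta$. This is (R1).

Let $\hat u$ be obtained from $u$ by freezing all particles that are not old at their initial positions, and let $\hat\mu$ be its empirical measure. Then $\|\hat u-u\|\le\eta$ and $\hat\mu(e')=\mu(e')$, and
\begin{equation}\label{old}
\dot{\hat u}_i=v_{K+\lambda\tilde\psi^{\otimes2}}(\hat u_i)-e(\hat u_i)\dot\theta+\hat\xi_i,\qquad\|\hat\xi\|\le\|\xi\|,
\end{equation}
where the velocity is computed from $\hat\mu$. The particles from $I_e$ obey $\dot u_i=e_+(u_i)(\dot\theta-\dot\tau)+\xi_i$, and those from $I_\ell$ obey $\dot u_i=\ell(u_i)\dot\theta+\xi_i$. By the first bound in Lemma~\ref{lem:one}, as long as $|\theta|\le3$,
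\begin{equation}\label{forces}
\mu(e_+')=P(\tau-\theta)+o(1),\qquad\mu(\ell')=H\,Y(H\theta/w)+o(1).
\end{equation}
Suppose that cell $j$ has $N_j$ particles, with empirical measure $\mu^{(j)}$ in the coordinate $y=(u-o_j)/\delta$. They obey
\begin{equation}\label{cell}
\dot y_i=\lambda\frac{N_j}{N\delta}\,\alpha(y_i)\,\mu^{(j)}(\alpha')+\frac{20G}{|I_b|}g(y_i)\dot\theta+\frac{\xi_i}{\delta}.
\end{equation}
Here $N_j/(N\delta)=2+o(1)$ and $\W(\mu_0^{(j)},\Un_{[-1,1]})=o(1)$. Furthermore,
\begin{equation}\label{bforce}
\mu(b')=\frac{20G}{|I_b|}\sum_j\frac{N_j}N\mu^{(j)}(g')\ge-40G\sigma\ge-\eta\qquad\text{at all times.}
\end{equation}

\medskip
\textbf{Step 3: The lock holds until the engine is compressed. }Suppose that $\tau(t_1)=D+5\eta$. Let $t_*$ be the first time at which $\theta\in\{\theta_0,\theta_2\}$ or $\int_0^t\dot\theta^2=\lambda h^2$. Put $t_*=t_1$ if there is no such time.

Write $K+\tilde\psi^{\otimes2}=\sum_l\chi_l^{\otimes2}$ with linearly independent features. In this basis, $K+\lambda\tilde\psi^{\otimes2}$ has a coefficient matrix with spectrum in $[\lambda,1]$. So for small $h$ and $r_+$, Lemma~\ref{lem:load} applies to \eqref{old} on $[0,t_*]$. It also applies to each system \eqref{cell}, with $\bar\lambda=3\lambda$ and constants independent of $j$ and $\delta$. Sum over the cells with weights $N_j/N$. For $t\le t_*$ this gives
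\[
\W(\hat\mu_t,\Un)+|\mu_t(e')|+|\mu_t(b')|\le Ch,\qquad\int_0^t\mu(b'-e')\dot\theta\le Ch^3 .
\]
Now apply the second bound in Lemma~\ref{lem:one} to the particles from $I_e$, with $\zeta_i=-e_+(u_i)\dot\tau+\xi_i$, and to those from $I_\ell$, with $\zeta=\xi$. We get
\[
\int_0^t\mu(e_+')\dot\theta\le Ch^3,\qquad\int_0^t\mu(\ell')\dot\theta\le A\|\alpha'\|_\infty h^3+o(1).
\]
By the definition of $\theta$, these three integrals add up to $\lambda^{-1}\int_0^t\dot\theta^2$. This sum is therefore at most $Ch^3+o(1)$. We now fix $h$ so small that $h^3\le\eta$ and, for small $r_+$ and all $t\le t_*$,
\begin{equation}\label{locked}
\int_0^t\dot\theta^2<\lambda h^2,\qquad\W(\hat\mu_t,\Un)\le\frac r2,\qquad\Big|\frac{\dot\theta}\lambda-P(\tau)-H\,Y\Big(\frac{H\theta}w\Big)\Big|\le\kappa .
\end{equation}
The last estimate uses \eqref{forces} and $P(\tau-\theta)=P(\tau)+O(h^3)$. With \eqref{thr}, it has three consequences on $[0,t_*]$.
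\begin{itemize}
\item At $\theta=\theta_0$ we would have $\dot\theta/\lambda\ge-\sigma A+Hy_*-\kappa>0$. So $\theta_0$ is never reached.
\item While $\tau\le D+3\eta$, at $\theta=\theta_1$ we would have $\dot\theta/\lambda\le-\kappa$. So $\theta_1$ is not reached in this period.
\item While $\tau\in[D+4\eta-\kappa,D+4\eta]$, we have $\dot\theta\ge\lambda\kappa$. The input needs time at least $\kappa/r_+$ to cross this interval. For small $r_+$, the level $\theta_2$ is reached before it has done so.
\end{itemize}
Hence $\theta(t_*)=\theta_2$ and $D+3\eta\le\tau(t_*)\le D+4\eta$.

\medskip
\textbf{Step 4: The engine drives the old relay. }For small $r_+$ we have $t_1-t_*\ge\eta/r_+\ge3/(\eta\lambda)$. Consider an interval $[t_*,t]$, possibly a single point, of length at most $3/(\eta\lambda)$, on which $\theta$ is nondecreasing and at most $\theta_2+D$. Count the velocity due to $\tilde\psi$ as part of the perturbation. By \eqref{weak}, \eqref{old} and \eqref{locked}, $\hat u$ is then a driven path for the old relay on this interval, with input $\theta-\theta_2$. Thus $|\mu(e')|\le F$ there. Also $\tau-\theta\ge2\eta$. By \eqref{eng}, \eqref{forces}, \eqref{bforce} and the choice of $z_2$,
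\[
\dot\theta/\lambda\ge-F+(A-\eta)-\eta-\eta-o(1)\ge\eta .
\]
Since $\dot\theta$ is continuous, the interval extends until $\theta=\theta_2+D$, which takes time at most $2/(\eta\lambda)$. Property (R2) of the old relay gives a time at which $\W(\hat\mu_t,\nu)\le\eps$. At this time $\W(\mu_t,\nu)\le\eps+\eta$ and $\tau\ge D\ge1$. This proves (a).

\medskip
\textbf{Step 5: Proof of (b). }Now $\tau=0$ and $\xi=0$. The groups are exactly invariant, and \eqref{old} holds with $\hat\xi=0$ and $\|\hat u-u\|\le\eta$. With probability tending to one, $\mathcal G_N$ occurs and
\[
\W(\mu_0,\Un)\le r/4,\qquad\mu_0(I_e)\le4\varrho,\qquad\mu_0(I_\ell)\le4w .
\]
On this event, $|\mu_t(e_+')|\le4A$ and $|\mu_t(\ell')|\le4A\|\alpha'\|_\infty$ at all times.

Give the old relay the input $0$ up to time $t_0/\lambda$, and $\theta-\theta(t_0/\lambda)$ afterwards. Before time $t_0/\lambda$, count $-e\dot\theta$ as a perturbation; its integral is at most $t_0L\|e\|_\infty\le r/4$. By \eqref{weak}, $\hat u$ is a driven path as long as $t\le3/\lambda$ and the input is nondecreasing and at most $D$. For such $t\ge t_0/\lambda$, Lemma~\ref{lem:bat} and (R1) give
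\[
\dot\theta/\lambda\ge G-F-4A-4A\|\alpha'\|_\infty\ge1 .
\]
By continuity, the input reaches $D$ by time $(t_0+D)/\lambda\le3/\lambda$. Now apply (R2).

\medskip
\textbf{Step 6: Proof of (c). }Let $n_1=\lceil4\varrho N'\rceil$. For small $\lambda_0$, the number $N'$ is large and $n_1\le5\varrho N'\le\beta N'$. Place the first $n_1$ particles within $\varrho y_0e^{-2A/\varrho}$ of $u_e$. Place the others in $(0,1-\beta)$, subject to $\W(\mu_0,\Un)\le r/2$. Since $\beta\le r/40$, the law of large numbers shows that this condition retains at least half of the volume. By \eqref{eng}, the volume of these configurations is at least
\[
\tfrac12(1-\beta)^{N'}\big(\varrho y_0e^{-2A/\varrho}\big)^{5\varrho N'}\ge e^{-(10A+3)N'} .
\]
The lock and the battery contain no particles. Since $|g(y)|\le|y|$, the first $n_1$ particles stay within $\varrho y_0$ of $u_e$ while $0\le\theta\le2$. During this period $2A\le\mu(e_+')\le5A$. As in Step 4, $\hat u$ is a driven path with input $\theta$, and $A\le\dot\theta/\lambda\le6A$, until $\theta=D$. The time supplied by (R2) has $1\le\theta\le2$. It therefore lies in $[1/(6A\lambda),2/(A\lambda)]\subset[N',24N']$. \qed

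\subsection{Proof of Theorem~\ref{thm:relapse}}\label{app:relapse}

We first need a relay with which to start.

\begin{lemma}\label{lem:base}
For every law $\nu$ on $(0,1)$ and every $\eps>0$, there is a relay of accuracy $\eps$ with $K=0$ and $D=1$.
\end{lemma}

\begin{proof}
It suffices to find a feature $e$ with $\W((S^{-e}_1)_\#\Un,\nu)\le\eps/2$. Then (R1) holds with $F=1+\|e'\|_\infty$, and (R2) holds for small $r$ by Lemma~\ref{lem:one}.

Approximate the quantile function of $\nu$ in $L^1$ by a piecewise linear increasing homeomorphism of $[0,1]$ that has interior vertices, none of them on the diagonal. Rounding the corners gives a smooth diffeomorphism $\Theta$ with finitely many fixed points. Near each of them, $\Theta$ is affine with slope different from $1$.

On an interval between consecutive fixed points, one endpoint $a$ is repelling. Define $X(u)=(u-a)\log\Theta'(a)$ near $a$, and extend it to the open interval by $X(\Theta(u))=\Theta'(u)X(u)$. The resulting field is smooth away from the attracting fixed points. Its time-one map equals $\Theta$ near $a$ and commutes with $\Theta$, so it equals $\Theta$ on the whole interval. Let $-e$ be $X$ times a smooth cutoff that vanishes near $0$, $1$ and the attracting fixed points. As the cutoff regions shrink, $S^{-e}_1(u)$ eventually equals $\Theta(u)$ for each non-fixed $u$. Dominated convergence finishes the proof.
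\end{proof}

Choose a law in $\mathcal U$ other than $\pi$, and let $\nu$ be its image under $\Pi$. Since $\nu\ne\Un$, we may order the $\psi_n$ so that $\nu(\psi_1')\ne0$. The distance $\W$ metrizes weak convergence of laws on $(0,1)$. So there is $\eps\in(0,\frac1{100}]$ such that, for every law $\mu$ on $(0,1)$,
\begin{equation}\label{ball}
\W(\mu,\nu)\le5\eps\quad\Longrightarrow\quad(\Pi^{-1})_\#\mu\in\mathcal U\ \text{ and }\ |\mu(\psi_1')|\ge\tfrac12|\nu(\psi_1')| .
\end{equation}

Start from the relay of Lemma~\ref{lem:base} with accuracy $\eps$. At stage $n$, apply Proposition~\ref{prop:step} with
\[
\psi=\psi_n,\qquad\eta=2^{-n}\eps,\qquad\delta=\delta_{N_n},\qquad\lambda=\lambda_n=3/T_{N_n}.
\]
Choose $N_n$ so that $\lambda_n\le\lambda_0$, the probability in part (b) is at least $1-1/n$, and the smallness requirements of Lemma~\ref{lem:glue} hold. Here $c_n$ is a fixed multiple of $\lambda_n$, so it can also be made as small as needed. Part (a) supplies the next relay. At all stages $D\le1+5\eps\le2$, the numbers $F$ are bounded, and the accuracy is at most $2\eps$.

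Use Lemma~\ref{lem:glue} with horizon $T_{N_n}$ and tolerance $\eps$. For the limiting kernel and $N=N_n$, with probability at least $1-1/n$ there is $t\le T_N$ with $\W(\mu_t,\nu)\le3\eps$. Since $\KSD^2\ge c_1\mu(\psi_1')^2$, the theorem follows from \eqref{ball}, with $c_0=\frac12\sqrt{c_1}\,|\nu(\psi_1')|$. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Use the kernel of Appendix~\ref{app:relapse} with $T_N=e^N$, so that all its derivatives are bounded. Let $N$ be the number $N'$ of Proposition~\ref{prop:step}(c) at stage $n$. These numbers tend to infinity, and $24N\le4/\lambda_n$. We therefore use the horizon $4/\lambda_n$ in Lemma~\ref{lem:glue}. Below, $C$ does not depend on $n$.

The numbers $A$ are bounded over all stages. So there is a set of initial configurations, of $\pi^{\otimes N}$-measure at least $e^{-CN}$, from which $\W(\mu_t,\nu)\le3\eps$ at some $t\in[N,24N]$. Speeds in quantile coordinates are at most $\|K\|_{\mathcal C^1}$. Apply the pigeonhole principle to a grid of at most $CN$ times. We obtain one deterministic $t\in[N,24N]$ and a set $\mathcal A$ of measure at least $e^{-CN}$ from which $\W(\mu_t,\nu)\le4\eps$.

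Let $\mathcal O$ be the set of initial configurations from which $\W(\mu_N,\nu)<5\eps$ at time $N$. This set is open and invariant under permutations, and it contains $X_{t-N}\mathcal A$. By \eqref{vol},
\[
\pi^{\otimes N}(\mathcal O)\ge e^{-23C^*N}\pi^{\otimes N}(\mathcal A)\ge e^{-CN}.
\]
Choose a smooth symmetric function $0\le f\le1$, compactly supported in $\mathcal O$, with $\pi^{\otimes N}(f)\ge\frac12\pi^{\otimes N}(\mathcal O)$. Put $p^N(0)=f\pi^{\otimes N}/\pi^{\otimes N}(f)$. The conclusion follows from \eqref{ball}. For all other $N$, use exact samples. \qed

\subsection{Proof of Theorem~\ref{thm:smooth}}

Run the construction of Appendix~\ref{app:relapse} in quantile coordinates, for any $\nu\ne\Un$. The target enters only through the norms of the increments after the change of variables \eqref{conj}. We can therefore build $\pi$ from left to right along with the kernel.

Fix a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. To \emph{descend} from a constant density $q$ to any smaller constant, raise $V$ by consecutive copies of this function, multiplying the last copy by a number in $(0,1]$. A descent has length at least $1$ and mass at most $q\sum_{j\ge0}e^{-j}\le2q$. The derivatives of $V$ obey the same bounds in all descents. Begin with a smooth $V$ that has slope $-1$ far to the left and is constant near $0$, with $\pi(0)$ and the mass of $(-\infty,0]$ both at most $\frac1{10}$.

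Let $\beta_n$ be the number $\beta$ chosen at stage $n$. We may require $\beta_{n+1}\le\beta_n/8$. Once $\beta_n$ is known, descend to a density at most $\beta_n/100$, and keep the density constant until the accumulated mass is $1-3\beta_n/4$. This determines $\pi$ on the supports of $\psi_n\circ\Pi$ and $\varphi_n\circ\Pi$ before $N_n$ is chosen.

For a large candidate $N$, descend further to the density $\delta=\delta_N$. This uses mass at most $\beta_n/50$, so it ends before $I_b$ begins. Keep the density equal to $\delta$ until $I_b$ ends, at accumulated mass $1-\beta_n/4$. The first descent of the next stage also uses mass at most $\beta_n/50$, so it ends before $1-\beta_{n+1}$.

On $\Pi^{-1}(I_b)$ the map $\Pi$ is affine with slope $\delta$. With $x_j=\Pi^{-1}(o_j)$, the features in \eqref{battery} become
\[
\frac{b(\Pi(x))}{\pi(x)}=\frac{20G}{|I_b|}\sum_jg(x-x_j),\qquad\frac{a_j(\Pi(x))}{\pi(x)}=\delta^{-1/2}\alpha(x-x_j).
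\]
For every $m$, the $n$th increment of $k$ therefore has $\mathcal C^m$ norm $O(\lambda/\delta)=O(N/T_N)$. We can choose $N=N_n$ so that its $\mathcal C^n$ norm is at most $2^{-n}$, in addition to the earlier requirements.

The accumulated mass tends to $1$ and the accumulated length tends to infinity. So $\pi$ is a smooth positive probability density on $\R$, and $V'$, $k$ and all their derivatives are bounded. The lower bound on the $\KSD$ follows as in Appendix~\ref{app:relapse}. \qed

\end{document}
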